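\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\msg}{\mathsf{m}}
\newcommand{\LWE}{\mathrm{LWE}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Enc}{Enc}

\title{Value queries do not make infinitely wide\\ shallow ReLU networks efficiently learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that shallow ReLU networks whose outer weights have polynomially bounded $L_1$-norm cannot be learned in polynomial time under arbitrary input distributions, even by an algorithm that may evaluate the target anywhere, without noise and to any precision.
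The same holds for Barron's Fourier-analytic class.
The only assumption is the hardness of learning with errors.
Under its subexponential form, learning networks of norm $B$ takes time $2^{B^{\Omega(1)}}$, which matches, up to the power of $B$, what kernel methods achieve without queries.
The main tool is a polynomial-size space of matrices in which every element of low rank decodes to a few solutions of a given quadratic system.
\end{abstract}

\section{Introduction}
This paper concerns the cost of learning a function that is known to be a shallow neural network of small norm and unrestricted width.
The learner receives inputs drawn from an unknown distribution, and it may also evaluate the function at points of its own choice.
It must produce a predictor, of any form, with a small mean squared error.

We prove that this task is intractable under a standard lattice assumption.
The obstacle to such a result is that a network of small norm cannot simply be switched off away from the data, so its values there may reveal its weights.
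We construct networks whose values, at all points that an efficient learner can find, are essentially determined by the labels that the learner has already seen.

The construction takes place on a vector space over a finite field, where it also shows that the Kushilevitz--Mansour algorithm has no distribution-free counterpart.
The limits of the results are described in Remark~\ref{rem:limits}.

\subsection{Motivation}
Barron~\cite{barron} identified a class of functions that shallow networks approximate at a dimension-independent rate.
He left open whether accurate estimates of these functions can be computed in time polynomial in the dimension.
When only random examples are available, the answer is negative under cryptographic assumptions; see, e.g., \cite{dv,szb}.

Those lower bounds do not address a learner that can choose where to evaluate the target.
For instance, the hard targets of~\cite{szb} are single cosine neurons, whose frequency is easily found by probing along the coordinate axes.
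Yet chosen evaluations are available in many of the situations where approximation theorems are invoked:
\begin{itemize}
\item a surrogate model is fitted to a simulator that can be run on any input;
\item a very wide network is distilled into a small one through its outputs; and
\item a deployed model is copied by a user who has access to its predictions.
\end{itemize}
For several related classes, such queries turn an apparently intractable problem into a polynomial one~\cite{km,ckm}.
We determine whether they do so for Barron's problem.

\subsection{Learning shallow networks of bounded norm}
Let $\sigma(t)=\max\{t,0\}$, and let $\nu$ be the surface measure on the unit sphere $\Sd\subset\R^{d+1}$.
An \emph{infinitely wide shallow network} is a function of the form
\begin{equation}\label{eq:net}
f(x)=\int_{\Sd}c(a,b)\,\sigma(a\cdot x+b)\dd\nu(a,b),\qquad x\in\R^d .
\end{equation}
We write $\|f\|_{\mathcal B}$ for the infimum of $\|c\|_{L_1(\nu)}$ over all such representations.
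If $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\dd\omega$, we also put $\|f\|_{\mathcal F}=\int(1+|\omega|)^2|\hat f(\omega)|\dd\omega$.
Define
\[
\mathcal N(d,B)=\{f:\R^d\to\R \;:\; \|f\|_{\mathcal B}\le B\ \text{ and }\ \|f\|_{\mathcal F}\le B\}.
\]
A lower bound for this class applies to Barron's original class and to the variation and Barron spaces of ReLU networks~\cite{bach,emw}.

A learner has access to independent draws from a distribution $\mathcal D$ on the unit ball and to a \emph{value oracle}.
Given any rational point $x\in\R^d$ and an integer $j$, the oracle returns $f(x)$ to within $2^{-j}$, at a cost of $j$ steps.
We say that an algorithm \emph{learns a class to error $\epsilon$ in time $T$} if, for every $f$ in the class, every such oracle and every $\mathcal D$, it stops within $T$ steps and with probability at least $2/3$ outputs a circuit $h$ such that
\[
\E_{x\sim\mathcal D}\,(h(x)-f(x))^2\le\epsilon .
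\]
The circuit need not be a neural network, and it has no access to the oracle.
We assume throughout that $T\ge d$.
The distributions in our lower bound are supported on rational points with $O(\log d)$ bits per coordinate.

There is no statistical obstruction to this task.
Sampling $O(B^2)$ nodes in~\eqref{eq:net} with density proportional to $|c|$ gives a network with any prescribed constant error, and polynomially many examples suffice to identify such a network~\cite{barron,bach}.
The question is whether a good predictor can be found efficiently from the values of $f$.

\subsection{Related work}
Kushilevitz and Mansour~\cite{km} learn functions on the Boolean cube with a small Fourier $\ell_1$-norm from queries, in polynomial time, under the uniform distribution.
The method extends to other finite abelian groups~\cite{ags}.
Chen, Klivans and Meka~\cite{ckm} learn one-hidden-layer ReLU networks from queries under the Gaussian distribution, in time polynomial in the dimension and the width.
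Daniely and Granot~\cite{dg} reconstruct finite networks in general position exactly.
Queries also speed up the agnostic learning of multi-index models under the Gaussian distribution~\cite{dkktz}; see~\cite{dkm} for a recent result on a single ReLU.

The closest negative result is due to Angluin and Kharitonov~\cite{ak}.
They attach digital signatures to the examples and make the target constant on inputs without a valid signature, which renders queries useless for DNF formulas.
Their argument applies to the \emph{sign} of a shallow network.
It relies on the output gate to hide the contributions of the individual nodes, and~\eqref{eq:net} has no such gate.
Feldman~\cite{feldman} shows that queries do not help in distribution-free agnostic learning, where the oracle need not agree with any function in the class.
Chen, Gollakota, Klivans and Meka~\cite{cgkm} prove hardness with real-valued queries for networks that are deep enough to compute pseudorandom functions.
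The information-theoretic lower bounds of~\cite{bgv} concern uniform accuracy.
We know of no earlier superpolynomial lower bound for learning a norm-bounded class of shallow networks in mean square from noiseless value queries.

Our proof uses several existing ideas.
The signed examples come from~\cite{ak}, and lattice decryption serves as the hard target as in~\cite{ks}.
Theorem~\ref{thm:rank} is a form of the superposition soundness of Khot and Saket~\cite{khot}.
Guruswami, Ren and Tang~\cite{grt} combine that notion with moment matrices to separate rank $1$ from rank $k$, with matrices of size $N^{O(\log k)}$ for $N$ variables.
We need size polynomial in $k$.
To get it, we write quadratic systems as univariate polynomials, as Kipnis and Shamir~\cite{kipnis} do, and use linear recurrences as in the decoding of BCH codes.
Finally, the bound on $\|f\|_{\mathcal B}$ uses the univariate ReLU representation formula and the change of variables to the sphere of Petrosyan, Dereventsov and Webster~\cite{pdw}; see also~\cite{savarese,ongie}.

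\subsection{Our approach}
The inputs encode matrices $Z$ over a prime field $\F_p$, with $p$ polynomially large.
The main part of the target is
\begin{equation}\label{eq:star}\tag{$\star$}
g_0(Z)=p^{\,1-\rank Z}\;\mathbf 1_V(Z)\;\Lambda(\tilde w(Z))\,\cos\big(2\pi\,\theta\cdot\tilde w(Z)\big).
\end{equation}
Here $V$ is a linear subspace, $\tilde w(Z)$ is an integer vector read off from $Z$, $\Lambda$ is a window function, and $\theta$ is a secret decryption key.
The examples are rank-one elements of $V$ that contain signed ciphertexts.
Since $p^{-\rank Z}$ is an average of characters, $g_0$ has Fourier $\ell_1$-norm at most $p$, and yet it is exponentially small on matrices of high rank.
Three tasks remain:
\begin{enumerate}
\item[(a)] Choose $V$ so that every low-rank query reduces to a short combination of signed ciphertexts. The value at such a query can be predicted from known labels.
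\item[(b)] Conceal the exponentially small error of this prediction, which a learner with high-precision queries could otherwise read.
\item[(c)] Transfer the target to a network~\eqref{eq:net} on all of $\R^d$, so that real queries reveal nothing more.
\end{enumerate}

\section{Main results}
We first recall the learning with errors problem of Regev~\cite{regev}.
Let $q=2^\ell$, and let $s$ be uniform in $\Z_q^n$.
An LWE sample is a pair $(u,\langle u,s\rangle+\varepsilon)\in\Z_q^{n+1}$, where $u$ is uniform and $\varepsilon$ is a discrete Gaussian of width $n$, conditioned on $|\varepsilon|\le n^2$.
We say that $\LWE(n,\ell)$ is \emph{hard} if no circuit of size $2^\ell$ distinguishes a sequence of such samples with a common $s$ from uniform ones with advantage $2^{-\ell}$.
We consider two standard assumptions~\cite{regev,blprs}:
\begin{itemize}
\item \emph{polynomial LWE}: for every constant $\kappa\ge10$, $\LWE(n,\lceil\kappa\log_2n\rceil)$ is hard for all large $n$;
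\item \emph{subexponential LWE}: for some $\gamma\in(0,1)$, $\LWE(n,\lceil n^\gamma\rceil)$ is hard for all large $n$.
\end{itemize}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $n\ge C$, $\ell\le n$ and $d\ge n^C$, and suppose that $\LWE(n,\ell)$ is hard.
Then every algorithm that learns $\mathcal N(d,d^7)$ to error $1/100$ from examples and value queries takes time at least $2^{\ell/C}$.
\end{theorem}

Taking $n=\lfloor d^{1/C}\rfloor$ gives the following consequence.

\begin{corollary}\label{cor:main}
Under polynomial LWE, no algorithm learns $\mathcal N(d,B)$ to error $1/100$ from examples and value queries in time polynomial in $d$ and $B$.
Under subexponential LWE there is $\delta>0$ such that, for all large $d$ and $B=d^7$, this task takes time at least $2^{B^\delta}$.
\end{corollary}

In the other direction, regression with a polynomial kernel~\cite{sss,gkkt} learns $\mathcal N(d,B)$ to constant error in time $d^{O(1)}2^{B^{O(1)}}$ from labeled examples alone.
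Thus, under subexponential LWE, the optimal dependence on the norm is $2^{B^{\Theta(1)}}$ both with and without queries.

\subsection{Target functions on finite vector spaces}
Let $p$ be a prime.
For $g(z)=\sum_{\xi}\hat g(\xi)e^{2\pi i\,\xi\cdot z/p}$ on $\F_p^d$, put $\|g\|_A=\sum_\xi|\hat g(\xi)|$.
Learning is defined as before, with $\mathcal D$ a distribution on $\F_p^d$ and an oracle that returns $\lfloor2^jg(z)\rfloor$.
When $\mathcal D$ is uniform, time polynomial in $d$, $p$ and $\|g\|_A$ suffices~\cite{km,ags}.
Theorem~\ref{thm:main} is derived from the next result, which shows that this fails for general $\mathcal D$.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C_0$ with the following property.
Let $n\ge C_0$, $\ell\le n$ and $d\ge n^{C_0}$, and suppose that $\LWE(n,\ell)$ is hard.
Then for some prime $p\le d^{1/4}$, every algorithm that learns the class $\{g:\F_p^d\to\R:\|g\|_A\le p+2\}$ to error $1/50$ from examples and value queries takes time at least $2^{\ell/C_0}$.
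\end{theorem}

The subspace in~\eqref{eq:star} is provided by the following unconditional statement.

\begin{theorem}\label{thm:rank}
Let $p$ be a prime and $k\ge1$.
Let $\mathcal Q$ be a finite set of polynomials of degree at most two in $N$ variables over $\F_p$, with set of common zeros $\mathcal Z\subset\F_p^N$.
There are an integer $M\le(pkN)^{O(1)}$, a linear subspace $V\subset\F_p^{M\times M}$, a linear map $\Pi:\F_p^{M\times M}\to\F_p^N$ and a map $\Enc:\mathcal Z\to V$ such that:
\begin{enumerate}
\item[(i)] for every $v\in\mathcal Z$, the matrix $\Enc(v)$ has rank one and $\Pi(\Enc(v))=v$;
\item[(ii)] for every $Z\in V$ of rank at most $k$, there are $r\le k$, $v_1,\dots,v_r\in\mathcal Z$ and $\lambda_1,\dots,\lambda_r\in\F_p$ with $\Pi(Z)=\sum_{l=1}^r\lambda_lv_l$.
\end{enumerate}
Given $\mathcal Q$, one can test membership in $V$, evaluate both maps and find the decomposition in (ii) in time polynomial in $p$, $k$, $N$ and $|\mathcal Q|$.
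\end{theorem}

\begin{remark}
Corollary~\ref{cor:main} separates two kinds of access to a wide network.
One who can sample its nodes according to their weights compresses it to $O(B^2)$ nodes immediately.
One who can only evaluate it cannot efficiently compress it to any circuit of polynomial size.
\end{remark}

\begin{remark}\label{rem:limits}
The hard targets are infinitely wide, and the input distribution is chosen in the worst case.
Our results do not rule out algorithms whose running time grows with the width of a finite target, or algorithms for a particular distribution such as the Gaussian.
The prime in Theorem~\ref{thm:finite} grows with $n$, so the Boolean cube is not covered.
We have not optimized the exponents $7$ and $\delta$.
\end{remark}

\section{Conclusion}
A bound on the $L_1$-norm of the outer weights guarantees that a shallow network has a small approximant and can be estimated from few examples.
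We have shown that, if learning with errors is hard, it does not guarantee efficient distribution-free learning, even when the network can be evaluated everywhere.
Barron's computational question therefore keeps its negative answer in the presence of value queries.
It would be interesting to find the exact power of $B$ in the exponent, and to describe the input distributions under which queries do help.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
In this appendix $\lesssim$ hides absolute constants.
We allow complex $c$ in~\eqref{eq:net}; when $f$ is real, $c$ can be replaced by its real part.

\begin{lemma}\label{lem:packet}
For $d\ge2$ and $\xi\in\R^d$, the function $G_\xi(x)=e^{i\xi\cdot x-|x|^2/2}$ satisfies
\[
\|G_\xi\|_{\mathcal B}+\|G_\xi\|_{\mathcal F}\lesssim d^3(1+|\xi|^2).
\]
\end{lemma}

\begin{proof}
Let $Y$ be a standard Gaussian vector in $\R^d$, with density $\phi$.
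Then $G_\xi(x)=\E\,e^{i(\xi+Y)\cdot x}$, so $\|G_\xi\|_{\mathcal F}=\E(1+|\xi+Y|)^2\lesssim d+|\xi|^2$.
In polar coordinates,
\[
G_\xi(x)=\int_{\mathbb S^{d-1}}h_\alpha(\alpha\cdot x)\dd\alpha,
\qquad
h_\alpha(u)=\int_0^\infty t^{d-1}\phi(t\alpha-\xi)\,e^{itu}\dd t .
\]
Put $\rho_\alpha(t)=t^{d+1}\phi(t\alpha-\xi)$ for $t\ge0$.
This function and its first two derivatives vanish at $0$.
Three integrations by parts give $(1+|u|^3)|h_\alpha''(u)|\le\|\rho_\alpha\|_1+\|\rho_\alpha'''\|_1$.
One integration by parts and the Riemann--Lebesgue lemma show that $h_\alpha(u)$ and $uh_\alpha'(u)$ tend to $0$ as $|u|\to\infty$.
Hence $h_\alpha(t)=\int h_\alpha''(u)\sigma(t-u)\dd u$, and
\[
G_\xi(x)=\int_{\mathbb S^{d-1}}\int_\R h_\alpha''(u)\,\sigma(\alpha\cdot x-u)\dd u\dd\alpha .
\]
As in~\cite{pdw}, we apply the map $(\alpha,u)\mapsto(\alpha,-u)/\sqrt{1+u^2}$, a diffeomorphism onto $\Sd$ without its two poles.
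By the homogeneity of $\sigma$ this gives a representation~\eqref{eq:net} with
\[
\|c\|_1=\iint|h_\alpha''(u)|\sqrt{1+u^2}\dd u\dd\alpha
\lesssim\int_{\mathbb S^{d-1}}\big(\|\rho_\alpha\|_1+\|\rho_\alpha'''\|_1\big)\dd\alpha .
\]
For $j\le3$ we have $|\partial_t^j\phi(t\alpha-\xi)|\lesssim(1+|t\alpha-\xi|)^j\phi(t\alpha-\xi)$.
By the Leibniz rule, after undoing the polar coordinates,
\[
\|c\|_1\lesssim\sum_{j=0}^3d^j\,\E\big[|\xi+Y|^{2-j}(1+|Y|)^{3-j}\big]\lesssim d^3(1+|\xi|^2).
\]
For $j=3$ we used $\E|\xi+Y|^{-1}\lesssim1$, which follows by keeping only two coordinates.
\end{proof}

Let $\psi$ be the fourfold convolution of the indicator of $[-1/8,1/8]$, normalized so that $\psi(0)=1$.
It is a $C^2$ cubic spline with values in $[0,1]$ that vanishes outside $(-1/2,1/2)$.
Its Fourier transform is nonnegative and decays with the fourth power of the frequency, and $\psi(t)=1-24t^2+48|t|^3$ for $|t|\le1/4$.

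\begin{lemma}\label{lem:transfer}
For $d\ge2$ and $g:\F_p^d\to\R$, the function
\begin{equation}\label{eq:transfer}
f(x)=e^{-|x|^2/2}\sum_{z\in\Z^d}g(z\bmod p)\prod_{j=1}^d\psi(pd\,x_j-z_j)
\end{equation}
satisfies $\|f\|_{\mathcal B}+\|f\|_{\mathcal F}\lesssim p^2d^6\|g\|_A$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat a character $g$.
For $\beta\in\R$ let $\Psi(t)=\sum_{z\in\Z}e^{2\pi i\beta z}\psi(t-z)$.
The function $e^{-2\pi i\beta t}\Psi(t)$ has period one, and its Fourier coefficients are
\[
\mu_j=\int\psi(t)e^{-2\pi i(j+\beta)t}\dd t\ge0 .
\]
Thus $\Psi(t)=\sum_j\mu_je^{2\pi i(j+\beta)t}$.
Since $\Psi=\psi$ near $0$, it is the characteristic function of a discrete random variable with second moment $-\psi''(0)=48$.
Taking the product over the coordinates and rescaling, we get $f=\E\,G_\Xi$ for a discrete random vector $\Xi$ with $\E|\Xi|^2=48p^2d^3$.
Now apply Lemma~\ref{lem:packet}.
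\end{proof}

We now prove Theorem~\ref{thm:main}.
Let $p\le d^{1/4}$ be the prime of Theorem~\ref{thm:finite}, and let $\|g\|_A\le p+2$.
Since $d$ is large, Lemma~\ref{lem:transfer} shows that the function~\eqref{eq:transfer} belongs to $\mathcal N(d,d^7)$.

Suppose that an algorithm learns this class to error $1/100$ in time $T$.
We use it to learn $g$.
An example $z\in\{0,\dots,p-1\}^d$ is passed on as $x(z)=z/(pd)$, which has norm at most $d^{-1/2}$.
For any $x\in\R^d$, only the integer point nearest to $pd\,x$ can contribute to~\eqref{eq:transfer}.
A value query to $f$ is therefore answered with one query to $g$ and a computation of polynomial length.
Finally,
\[
|f(x(z))-g(z)|=\big(1-e^{-|x(z)|^2/2}\big)|g(z)|\le\frac{p+2}{2d}\le0.04 .
\]
If $h$ has error at most $1/100$ for $f$, then $z\mapsto h(x(z))$ has error at most $0.14^2<1/50$ for $g$.
The resulting algorithm takes time $T^{O(1)}$, so Theorem~\ref{thm:finite} gives $T\ge2^{\ell/C}$ for a suitable $C$. \qed

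\section{Proof of Theorem~\ref{thm:finite}}
We need three lemmas.
The norm $\|\cdot\|_A$ is submultiplicative, and it does not increase under composition with a linear map or under taking the real part.
The \emph{centered lift} of an element of $\F_p$, for odd $p$, is its integer representative in $(-p/2,p/2)$.

\begin{lemma}\label{lem:norm}
Let $V\subset\F_p^{M\times M}$ be a subspace, and let $\tilde w(Z)\in\Z^R$ be the centered lift of a linear function of $Z$ with values in $\F_p^R$.
Let $W<p/2$ be a positive integer and $\Lambda(w)=\prod_{j=1}^R\max\{1-|w_j|/W,0\}$.
Then for every $\theta\in\R^R$ the function~\eqref{eq:star} satisfies $\|g_0\|_A\le p$.
\end{lemma}

\begin{proof}
For independent uniform $a,b\in\F_p^M$,
\[
\E\,e^{2\pi i\,a^\top Zb/p}=\Pr(Zb=0)=p^{-\rank Z}.
\]
So $p^{-\rank Z}$ is an average of characters, as is $\mathbf 1_V$, and both have norm one.
For real $\beta$, define $\chi$ on $\F_p$ by $\chi(a)=W^{-1/2}e^{2\pi i\beta a}$ for $a=0,\dots,W-1$ and $\chi(a)=0$ otherwise.
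If $t$ is a centered lift, then
\[
\sum_{a\in\F_p}\chi(a+t)\overline{\chi(a)}=\max\{1-|t|/W,0\}\,e^{2\pi i\beta t}.
\]
An autocorrelation has nonnegative Fourier coefficients, and here they sum to the value $1$ at $t=0$.
Multiplying these functions for $\beta=\theta_1,\dots,\theta_R$ and taking the real part completes the proof.
\end{proof}

The next lemma provides a random function of bounded norm that hides small changes of the target from exact queries.
Below, $o(1)$ refers to $T\to\infty$.

\begin{lemma}\label{lem:mask}
Let $T\ge\max\{d,p\}$ and $K=T^4$.
Let $\xi_1,\dots,\xi_K$ be uniform in $\F_p^d$ and $\alpha_j,\beta_j$ standard Gaussian, all independent, and put
\[
\zeta(z)=\frac1K\sum_{j=1}^K\big(\alpha_j\cos(2\pi\xi_j\cdot z/p)+\beta_j\sin(2\pi\xi_j\cdot z/p)\big).
\]
With probability $1-o(1)$ we have $\|\zeta\|_A\le2$ and $\max|\zeta|\le0.09$.
If $g,g'$ are fixed real functions with $\max|g-g'|\le\eta$, then the transcripts of an algorithm that makes at most $T$ adaptive exact queries to $g+\zeta$ or to $g'+\zeta$ have total variation distance at most $\eta T^{5/2}+o(1)$.
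\end{lemma}

\begin{proof}
We have $\|\zeta\|_A\le K^{-1}\sum_j(\alpha_j^2+\beta_j^2)^{1/2}$, and the summands have mean $\sqrt{\pi/2}<2$.
Each $\zeta(z)$ is a centered Gaussian of variance $1/K$, and there are $p^d\le T^T$ points.
The first claim follows from Chebyshev's inequality and a union bound.

By Hoeffding's inequality, outside an event of probability $2T^Te^{-K/(8T^2)}=o(1)$,
\[
\Big|\frac1K\sum_j\cos(2\pi\xi_j\cdot z/p)\Big|\le\frac1{2T}\qquad\text{for all }z\ne0 .
\]
Fix such frequencies and the coins of the algorithm, and assume that no query is repeated.
The covariance of $\zeta(z)$ and $\zeta(z')$ is $K^{-2}\sum_j\cos(2\pi\xi_j\cdot(z-z')/p)$.
By diagonal dominance, the covariance matrix $\Sigma$ on any $T$ or fewer distinct points satisfies $\Sigma\succeq I/(2K)$.

List the queried points in order, let $\Sigma=LL^\top$ be the Cholesky factorization, and let $\Delta$ be the vector of values of $g-g'$ at these points.
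The first $j-1$ answers determine the $j$-th point.
Given those answers, the two laws of the $j$-th answer are Gaussian with the same variance, and their means differ by $(L^{-1}\Delta)_j$ standard deviations.
By the chain rule, the Kullback--Leibler divergence of the transcripts is $\frac12\E\,\Delta^\top\Sigma^{-1}\Delta\le KT\eta^2$.
Pinsker's inequality gives the second claim.
\end{proof}

To pass from congruences to identities over the integers, we use the superimposed code of Kautz and Singleton~\cite{kautz}.
Given $k$ and $m$, choose a prime $p_0\in(km,2km]$ and put $R=m+p_0^2$.
Regard a message $\msg\in\{0,1\}^m$ as the coefficient vector of a polynomial over $\F_{p_0}$.
Let $w(\msg)\in\{0,1\}^R$ consist of $\msg$ followed by the indicator of the graph of this polynomial in $\F_{p_0}^2$.

\begin{lemma}\label{lem:lift}
Let $p>(k+1)W$, let $\msg_1,\dots,\msg_r$ be distinct with $r\le k$, and let $\lambda_1,\dots,\lambda_r$ be integers in $(-p/2,p/2)$.
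Suppose that $\tilde w\in\Z^R$ satisfies $\|\tilde w\|_\infty<W$ and $\tilde w\equiv\sum_l\lambda_lw(\msg_l)\pmod p$.
Then $|\lambda_l|<W$ for all $l$, and $\tilde w=\sum_l\lambda_lw(\msg_l)$ in $\Z^R$.
\end{lemma}

\begin{proof}
Each graph has $p_0>km$ points, and two distinct graphs share fewer than $m$.
So for each $l$ there is a coordinate $j$ at which $w(\msg_l)$ is $1$ and the other words are $0$.
There $\tilde w_j\equiv\lambda_l$, and hence $\tilde w_j=\lambda_l$.
It follows that the entries of $\tilde w-\sum_l\lambda_lw(\msg_l)$ are multiples of $p$ of absolute value less than $(k+1)W<p$.
\end{proof}

We now prove Theorem~\ref{thm:finite}.
Put $q=2^\ell$.
We may assume $d<2^{\ell/C_0}$, since otherwise the claim is trivial.
All exponents written $O(1)$ below are absolute and do not depend on $C_0$, which is chosen last.
Set
\[
k=n,\qquad m=(n+1)\ell,\qquad W=2R,
\]
with $R$ as above, and let $p$ be a prime in $((k+1)W,2(k+1)W]$.
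Then $p\le n^{O(1)}\le d^{1/4}$.
Suppose that a learner runs in time $T<2^{\ell/C_0}$, so that
\begin{equation}\label{eq:sizes}
n^{C_0}\le d\le T,\qquad q>T^{C_0}.
\end{equation}

\paragraph{Signatures.}
We use Rompel's construction~\cite{rompel}; see also~\cite[Section~6.4]{goldreich}.
From a function computable in time $n^{O(1)}$ it builds a stateless signature scheme whose algorithms run in time $n^{O(1)}$, and whose deterministic verifier accepts all honest signatures.
A \emph{forger} is given the verification key and signatures on messages of its choice, and it succeeds if it outputs a valid signature on another message.
A forger of size $S$ with success probability at least $1/100$ yields a circuit of size $(nS)^{O(1)}$ that inverts the function with probability $(nS)^{-O(1)}$.

We apply this to the function that generates $2n$ LWE samples from its random bits.
A uniform sequence of $2n$ pairs has a preimage with probability at most $q^n(2n^2+1)^{2n}q^{-2n}\le1/q$, so an inverter gives a distinguisher.
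By~\eqref{eq:sizes} and the hardness of $\LWE(n,\ell)$, every forger of size $T^{O(1)}$ succeeds with probability less than $1/100$.

\paragraph{The distribution.}
Draw an LWE secret $s$ and a pair of signature keys.
Consider a NAND circuit of size $n^{O(1)}$ that takes a word in $\{0,1\}^R$ and a signature, and checks that the word is $w(\msg)$ for some $\msg$ and that the signature is valid for $\msg$.
Introduce a variable over $\F_p$ for each wire, with the word occupying the first $R$ variables.
Let $\mathcal Q$ express that every variable satisfies $v_j^2=v_j$, that every gate satisfies $v_{\rm out}=1-v_{\rm in}v_{\rm in'}$, and that the output is $1$.
The common zeros of $\mathcal Q$ are exactly the accepting computations.

Apply Theorem~\ref{thm:rank} to $\mathcal Q$ and $k$.
We have $M^2\le n^{O(1)}\le d$.
We identify the matrices with the first $M^2$ coordinates of $\F_p^d$.
The remaining coordinates are zero in the examples, and the functions $g_0,g_1,g_2$ below ignore them.

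An example is generated as follows.
Draw a uniform sign $y$ and an LWE sample $(u,b)$, and let $\msg\in\{0,1\}^m$ be the binary expansion of $(u,\,b+(1-y)q/4)\in\Z_q^{n+1}$.
Sign $\msg$, let $v$ be the resulting accepting computation, and output $Z=\Enc(v)$.
Let $\mathcal D$ be the law of $Z$ for the given secret and keys.

\paragraph{The target.}
Modulo one, the quantity $(b'-\langle u,s\rangle)/q$ is a real linear form in the binary digits of $(u,b')$.
Let $\theta\in\R^R$ be its coefficient vector, extended by zeros.
Every example satisfies
\begin{equation}\label{eq:phase}
\big|e^{2\pi i\,\theta\cdot w(\msg)}-y\big|\le2\pi n^2/q .
\end{equation}
Let $\tilde w(Z)$ be the centered lift of the first $R$ coordinates of $\Pi(Z)$, and define $g_0$ by~\eqref{eq:star}.
The target is $g=g_0+\zeta$, with $\zeta$ from Lemma~\ref{lem:mask} drawn independently of everything else.

For an example we have $\rank Z=1$, $\tilde w(Z)=w(\msg)$ and $\Lambda(w(\msg))\ge(1-1/W)^R\ge1/2$.
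Hence $y\,g_0(Z)\ge0.49$ by~\eqref{eq:phase}.
By Lemmas~\ref{lem:norm} and~\ref{lem:mask}, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|g\|_A\le p+2\qquad\text{and}\qquad y\,g(Z)\ge0.4\ \text{ for every possible example.}
\end{equation}

\paragraph{Predicting the answers.}
Draw in advance $T$ training examples $(Z_i,\msg_i,y_i)$, $1\le i\le T$, and a test example $(Z_0,\msg_0,y_0)$.
We define two functions $g_1$ and $g_2$.

If $Z\notin V$, or $\rank Z>k$, or $\Lambda(\tilde w(Z))=0$, put $g_1(Z)=g_2(Z)=0$.
In this case $|g_0(Z)|\le p^{-k}\le1/q$.

Otherwise, decompose $\Pi(Z)$ by Theorem~\ref{thm:rank}(ii).
Each solution in the decomposition contains a message with a valid signature.
If one of these messages is not among $\msg_1,\dots,\msg_T$, call $Z$ \emph{forged}, and put $g_1(Z)=g_0(Z)$ and $g_2(Z)=0$.

If $Z$ is not forged, merge the terms with equal messages and apply Lemma~\ref{lem:lift}.
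This gives $\tilde w(Z)=\sum_{i\in I}\lambda_iw(\msg_i)$ over the integers, with $I\subset\{1,\dots,T\}$, $|I|\le k$ and $|\lambda_i|<W$.
Put
\[
g_1(Z)=g_2(Z)=p^{1-\rank Z}\,\Lambda(\tilde w(Z))\prod_{i\in I}y_i^{\lambda_i}.
\]
By~\eqref{eq:phase}, this differs from $g_0(Z)$ by at most $p\cdot kW\cdot2\pi n^2/q$.
Altogether,
\begin{equation}\label{eq:close}
\max|g_0-g_1|\le n^{O(1)}/q\le T/q .
\end{equation}
The function $g_2$ can be evaluated in time $T^{O(1)}$ from the verification key and the pairs $(\msg_i,y_i)_{i\ge1}$, without the secret $s$.

\paragraph{Four experiments.}
In each experiment we run the learner for at most $T$ steps on the examples $Z_1,Z_2,\dots$, and we say that it \emph{wins} if it outputs $h$ with $y_0h(Z_0)>0$.

In the first experiment the oracle is $g_0+\zeta$.
When~\eqref{eq:good} holds, the learner attains error $1/50$ with probability at least $2/3$.
It then loses with probability at most $(1/50)/0.4^2=1/8$, by Markov's inequality.
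So it wins with probability at least $7/12-o(1)$.

In the second experiment the oracle is $g_1+\zeta$.
Condition on the secret, the keys and all examples.
By~\eqref{eq:close} and Lemma~\ref{lem:mask}, the winning probability changes by at most $T^{7/2}/q+o(1)=o(1)$.

In the third experiment the oracle is $g_2+\zeta$.
Given the LWE samples and access to signatures, this experiment can be carried out by a randomized circuit of size $T^{O(1)}$, up to an event of probability $o(1)$.
Indeed, such a circuit computes any value of $g_2+\zeta$ to within $2^{-T^2}$.
This determines the first $T$ binary digits of every value, unless some value lies within $2^{-T^2}$ of a multiple of $2^{-T}$.
Each $\zeta(z)$ is Gaussian with variance $T^{-4}$ and is independent of $g_2$, so that event has probability $O(T^T2^{T-T^2})=o(1)$.

The second and third experiments coincide until the learner queries a forged matrix.
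In the third experiment such a query yields a valid signature on a message outside $\{\msg_1,\dots,\msg_T\}$.
A forger of size $T^{O(1)}$ can draw $s$ and the training messages itself, request their signatures, run the learner and output this signature; it never needs the test example.
Hence a forged query occurs with probability at most $1/100+o(1)$, and the learner wins the third experiment with probability at least $7/12-1/100-o(1)$.

The fourth experiment is the third one with all $T+1$ LWE samples replaced by uniform pairs.
A distinguisher of size $T^{O(1)}\le q$ can generate the signature keys and run either experiment.
Since $\LWE(n,\ell)$ is hard, the winning probability changes by at most $1/q+o(1)$.
In the fourth experiment, however, $y_0$ is independent of $Z_0$ and $h$, so the learner wins with probability at most $1/2$.
As $7/12-1/100>1/2$, this is a contradiction when $C_0$ is large enough. \qed

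\section{Proof of Theorem~\ref{thm:rank}}
Let $\K=\F_{p^N}$, with a basis $\omega_1,\dots,\omega_N$ over $\F_p$, and identify $v\in\F_p^N$ with $\tau=\sum_jv_j\omega_j\in\K$.
Every $\F_p$-linear map from $\K$ to $\K$ is a $\K$-linear combination of the maps $\tau\mapsto\tau^{p^i}$, $0\le i<N$.
In particular $v_j=\Gamma_j(\tau)$, where $\Gamma_j\in\K[X]$ is a combination of the monomials $X^{p^i}$.
Substitute the $\Gamma_j$ into the polynomials of $\mathcal Q$, and let $\mathcal G\subset\K[X]$ consist of the results together with $X^{p^N}-X$.
The common roots of $\mathcal G$ are exactly the elements of $\mathcal Z$.
All exponents occurring in $\mathcal G$ have the form $0$, $p^i$ or $p^i+p^j$ with $0\le i,j\le N$.

Put $J=2kp$.
For $\mathbf i=(i_1,i_2,i_3)\in\{0,\dots,N\}^3$ define the set of integers
\[
E_{\mathbf i}=\{a_1p^{i_1}+a_2p^{i_2}+a_3p^{i_3}:0\le a_1,a_2,a_3\le J\},
\qquad E=\bigcup_{\mathbf i}E_{\mathbf i}.
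\]
Then $|E|\le(N+1)^3(J+1)^3$, although the elements of $E$ are exponentially large.
For a set $S$ of exponents, let $\K[X]_S$ be the span of $\{X^e:e\in S\}$.

\begin{lemma}\label{lem:hankel}
Let $L$ be a $\K$-linear functional on $\K[X]_{E+E}$ such that the matrix $(L(X^{e+e'}))_{e,e'\in E}$ has rank at most $k$.
Then there is a monic $P\in\K[X]$ of degree at most $k$ such that $L(G)=L(G\bmod P)$ for all $G\in\K[X]_E$.
\end{lemma}

\begin{proof}
For each $i\le N$, the $k+1$ rows with indices $0,p^i,\dots,kp^i$ are linearly dependent.
So there is a monic polynomial $P_i$ of degree at most $k$ with
\begin{equation}\label{eq:rec}
L\big(P_i(X^{p^i})\,X^e\big)=0\qquad\text{for all }e\in E .
\end{equation}
Let $P=P_0$, and define $\tilde L(G)=L(G\bmod P)$ on all of $\K[X]$.
The space $\K[X]/(P)$ has dimension at most $k$, so for each $i$ there is also a monic $\tilde P_i$ of degree at most $k$ such that $P$ divides $\tilde P_i(X^{p^i})$.
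Put $\Delta(e)=L(X^e)-\tilde L(X^e)$.
We must show that $\Delta$ vanishes on $E$.

Consider a progression $e_0+ap^i$, $0\le a\le J$, contained in $E$.
By~\eqref{eq:rec}, the values of $L$ on the corresponding monomials satisfy the linear recurrence with characteristic polynomial $P_i$.
The values of $\tilde L$ satisfy the recurrence with characteristic polynomial $\tilde P_i$.
Hence $a\mapsto\Delta(e_0+ap^i)$ satisfies the recurrence given by $P_i\tilde P_i$, which is monic of degree at most $2k$.
It follows that
\begin{equation}\label{eq:extend}
\Delta(e_0+ap^i)=0\ \text{ for }0\le a<2k
\quad\Longrightarrow\quad
\Delta(e_0+ap^i)=0\ \text{ for }0\le a\le J .
\end{equation}

We show that $\Delta=0$ on $E_{\mathbf i}$ by induction on $i_1+i_2+i_3$.
We have $E_{\mathbf 0}=\{0,\dots,3J\}$.
For $e$ in this set, $X^e-(X^e\bmod P)$ is the product of $P$ and a polynomial of degree at most $3J$, so $\Delta(e)=0$ by~\eqref{eq:rec}.

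Now let $\mathbf i\ne\mathbf 0$, and say $i_1>0$.
If $a_1,a_2,a_3<2k$, then $pa_1\le J$, and
\[
a_1p^{i_1}+a_2p^{i_2}+a_3p^{i_3}=(pa_1)p^{i_1-1}+a_2p^{i_2}+a_3p^{i_3}\in E_{(i_1-1,i_2,i_3)} .
\]
By the induction hypothesis $\Delta$ vanishes at these exponents.
We use~\eqref{eq:extend} to extend first the range of $a_1$ to $\{0,\dots,J\}$, then that of $a_2$, and then that of $a_3$.
This covers $E_{\mathbf i}$.
\end{proof}

We now construct the objects in Theorem~\ref{thm:rank}.
Let $M=N|E|$, and index the rows and columns of $Z\in\F_p^{M\times M}$ by pairs $(e,j)\in E\times\{1,\dots,N\}$.
Define a matrix over $\K$ by
\[
H(Z)_{e,e'}=\sum_{j,j'}Z_{(e,j),(e',j')}\,\omega_j\omega_{j'},\qquad e,e'\in E .
\]
It has the form $\Omega Z\Omega^\top$ for a fixed matrix $\Omega$ over $\K$, so its rank is at most that of $Z$.
Let $V$ be the set of all $Z$ with the following two properties:
\begin{enumerate}
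\item[(V1)] $H(Z)_{e,e'}$ depends only on $e+e'$, so that $L_Z(X^{e+e'})=H(Z)_{e,e'}$ defines a $\K$-linear functional $L_Z$ on $\K[X]_{E+E}$;
\item[(V2)] $L_Z(X^aG)=0$ for all $G\in\mathcal G$ and $0\le a<k$.
\end{enumerate}
The polynomials in (V2) belong to $\K[X]_E$.
Both properties are $\F_p$-linear conditions on $Z$, so $V$ is a subspace.
Fix an $\F_p$-linear map $\rho:\K\to\F_p$ with $\rho(1)=1$.
Put $\Pi(Z)_j=\rho(L_Z(\Gamma_j))$ for $Z\in V$, and extend $\Pi$ linearly to all matrices.

For $v\in\mathcal Z$, identified with $\tau\in\K$, let $u\in\F_p^M$ list the coordinates of the elements $\tau^e$, $e\in E$, and put $\Enc(v)=uu^\top$.
Since $\tau^0=1$, this matrix has rank one.
We have $H(\Enc(v))_{e,e'}=\tau^{e+e'}$, so the associated functional is evaluation at $\tau$.
Thus $\Enc(v)\in V$ and $\Pi(\Enc(v))=v$, which proves (i).

To prove (ii), let $Z\in V$ have rank at most $k$.
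Take $P$ from Lemma~\ref{lem:hankel} for $L_Z$, and let $\tilde L(G)=L_Z(G\bmod P)$.
By the lemma and (V2), $\tilde L(X^aG)=0$ for $G\in\mathcal G$ and $a<k$.
Any multiplier of $G$ can be reduced modulo $P$ to degree less than $k$.
So $\tilde L$ vanishes on the whole ideal generated by $P$ and $\mathcal G$.

The monic generator of this ideal divides $P$, $X^{p^N}-X$ and every other element of $\mathcal G$.
It therefore equals $\prod_{l=1}^r(X-\tau_l)$ with $r\le k$ and distinct $\tau_l\in\K$, which correspond to points $v_l\in\mathcal Z$.
By Lagrange interpolation there are $\mu_1,\dots,\mu_r\in\K$ such that $\tilde L(G)=\sum_l\mu_lG(\tau_l)$ for all $G\in\K[X]$.
Since $\Gamma_j\in\K[X]_E$ and $\Gamma_j(\tau_l)=(v_l)_j\in\F_p$, we obtain
\[
\Pi(Z)_j=\rho\Big(\sum_l\mu_l(v_l)_j\Big)=\sum_l\rho(\mu_l)\,(v_l)_j .
\]
This is (ii), with $\lambda_l=\rho(\mu_l)$.

It remains to check the running time.
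One can construct $\K$ and find the roots in $\K$ of a polynomial of degree at most $k$ deterministically, in time polynomial in $p$, $N$ and $k$~\cite{shoup,berlekamp}.
The exponents in $E$ have polynomially many bits, so $\Enc$ is computed by repeated squaring.
The polynomials $\Gamma_j$ and $P$, the subspace $V$ and the map $\Pi$ are obtained by linear algebra.
The $\tau_l$ are those roots of $P$ in $\K$ that solve $\mathcal Q$, and the $\mu_l$ are found from the Vandermonde system $\sum_l\mu_l\tau_l^a=L_Z(X^a)$, $0\le a<r$. \qed

\end{document}
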